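# Power spectrum of the penalty sequence and convergence of a proximal point exponential penalty method for nondegenerate semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear programs with a bounded optimal set, Alvarez and Cominetti proved that one inexact proximal step on the exponential penalty for each parameter $r_k$ yields a convergent sequence, however $r_k$ tends to $0$. We show that this fails for semidefinite programs, and we identify the cause. We work with a constant stepsize and summable errors, on strictly complementary nondegenerate programs with a bounded optimal set. If $\sum r_k^2<\infty$, the iterates converge. If $\sum r_k^2=\infty$ and $r_k$ has a power spectrum $\sigma$, they approach the solution set of an explicit monotone variational inequality on the optimal face, which depends on $r_k$ only through $\sigma$. On a $3\times3$ example this produces divergent iterates and shows that square summability is sharp. When the zero frequency selects a single point in the relative interior of the face, we give a necessary and sufficient condition for convergence under every sequence $r_k\to0$.

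**Key words.** proximal point – exponential penalty – semidefinite programming – averaging

## 1. Introduction and main results

Let $\mathcal A$ be a linear map from $\mathbb R^n$ to the space $\mathbb S^m$ of real symmetric matrices, and let $B\in\mathbb S^m$, $c\in\mathbb R^n$. The semidefinite program

$$\min_{x\in\mathbb R^n}\{c^{\mathrm T}x:\ \mathcal Ax\preceq B\},\tag{P}$$

with optimal set $S(P)$, has the smooth convex exponential penalty

$$f(x,r)=c^{\mathrm T}x+r\operatorname{tr}\exp[(\mathcal Ax-B)/r],$$

whose gradient is $c+\mathcal A^*\exp[(\mathcal Ax-B)/r]$. We study the sequences satisfying

$$\frac{u^k-u^{k-1}}{\lambda}\in-\partial_{\varepsilon_k}f(u^k,r_k)+\nu^k,\tag{PE}$$

where throughout $\lambda>0$ is fixed, $0<r_k\to0$ and $\sum[\varepsilon_k+\|\nu^k\|]<\infty$. The iteration is *exact* if $\varepsilon_k=0$ and $\nu^k=0$.

For diagonal data (P) is a linear program. Alvarez and Cominetti [2, Theorem 1] proved that $u^k$ then converges whenever $S(P)$ is nonempty and bounded. They need no information on how $r_k$ tends to $0$, so the parameter may be raised and lowered during the computation. We ask whether this freedom survives in semidefinite programming. It does not: oscillations of $r_k$ push the iterates along the optimal face, in a direction that depends on their frequency.

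We make the following assumptions, of which the last two are the usual strict complementarity and nondegeneracy conditions [1].

**(A1)** $S(P)$ is nonempty and bounded.

**(A2)** In a suitable orthonormal basis, and for some $1\le q<m$, there are $x^0\in S(P)$ and positive definite matrices $Z\in\mathbb S^q$, $D^0\in\mathbb S^{m-q}$ with $c+\mathcal A^*\operatorname{diag}(Z,0)=0$ and $B-\mathcal Ax^0=\operatorname{diag}(0,D^0)$.

**(A3)** In the corresponding block decomposition $\mathcal Ah=\begin{pmatrix}\mathcal A_0h&\mathcal A_1h\\(\mathcal A_1h)^{\mathrm T}&\mathcal A_2h\end{pmatrix}$, the map $\mathcal A_0$ is onto $\mathbb S^q$.

Split $\mathbb R^n=T\oplus Y\oplus V$ orthogonally, with $T=\ker\mathcal A_0\cap\ker\mathcal A_1$ and $T\oplus Y=\ker\mathcal A_0$. The projections are denoted $P_T,P_Y,P_V$. With $D(x)=D^0-\mathcal A_2(x-x^0)$, complementarity gives

$$S(P)=\{x\in x^0+T:\ D(x)\succeq0\}.$$

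Its relative interior $S^\circ$ is defined by $D(x)\succ0$. Let $d\in V$ be the solution of $\mathcal A_0d=\ln Z$.

Given $x\in S^\circ$ and a frequency $\theta\in[0,\pi]$, put $\omega=(1-e^{-i\theta})/\lambda$. Let the vector $y\in Y+iY$ and the complex matrix $G=G_\theta(x)$ solve

$$G\,D(x)=\mathcal A_1(d+y),\qquad \omega y+2P_Y\mathcal A_1^*(ZG)=0.\tag{1}$$

To solve this system set $Hh=2P_Y\mathcal A_1^*\big(Z(\mathcal A_1h)D(x)^{-1}\big)$. The restriction $H_Y$ of $H$ to $Y$ is symmetric and positive definite, because $\mathcal A_1$ is injective on $Y$. Hence $y=-(\omega+H_Y)^{-1}Hd$, and $G$ is continuous in $(\theta,x)$. For a probability measure $\sigma$ on $[0,\pi]$ define

$$F_\theta(x)=P_T\mathcal A_2^*\operatorname{Re}\big(\bar G^{\mathrm T}ZG\big),\qquad F_\sigma=\int F_\theta\,d\sigma(\theta),$$

$$S(\sigma)=\{\bar x\in S(P):\ \langle F_\sigma(x),x-\bar x\rangle\ge0\ \text{ for all }x\in S^\circ\}.$$

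We shall see that $F_\sigma$ is monotone. Thus $S(\sigma)$ is the solution set of a monotone variational inequality in Minty form. It is compact and convex, and its points in $S^\circ$ are the zeros of $F_\sigma$.

Suppose now that $\sum r_k^2=\infty$. A *sequence of windows* is a sequence of integer intervals $(K,N]$ along which $K\to\infty$ and $\sum_{K<k\le N}r_k^2$ has a finite positive limit. It has *power spectrum* $\sigma$ if

$$\frac{\sum_{K<k\le N}r_kr_{k-j}}{\sum_{K<k\le N}r_k^2}\longrightarrow\int\cos(j\theta)\,d\sigma(\theta)\qquad\text{for every }j\ge1.$$

We say that $r_k$ has power spectrum $\sigma$ if all its sequences of windows do. Monotone sequences have power spectrum $\delta_0$, and a periodic modulation adds atoms at its frequencies (Lemma 3).

**Theorem 1.** *Assume* (A1)–(A3) *and let $u^k$ satisfy* (PE).

(a) *If $\sum r_k^2<\infty$, then $u^k$ converges to a point of $S(P)$.*

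(b) *If $\sum r_k^2=\infty$ and $r_k$ has power spectrum $\sigma$, then $\operatorname{dist}(u^k,S(\sigma))\to0$.*

The mechanism is as follows. The $V$-component of the iterate follows $r_kd$ with no delay, to first order. The $Y$-component relaxes only at a rate of order one, so it acts as a linear filter on $r_k$. Together they tilt the near-kernel of the slack matrix, and $G_\theta$ is the frequency response of this tilt. The force along the face is quadratic in the tilt. For diagonal data $\mathcal A_1=0$ and this force vanishes.

Our second result concerns the following program in the variables $(w,y,z)$:

$$\min\left\{-2w:\ \begin{pmatrix}w&5w+y&w\\5w+y&z-1&0\\w&0&-z-1\end{pmatrix}\preceq0\right\}.\tag{E}$$

**Theorem 2.** *Program* (E) *satisfies* (A1)–(A3). *Take $\lambda=1$, and let $\rho_k\to0$ be any positive nonincreasing sequence with $\sum\rho_k^2=\infty$.*

(a) *If $r_k=\rho_k$, then $u^k\to(0,0,1)$. If $r_k=(4+3(-1)^k)\rho_k$, then $u^k\to(0,0,0)$.*

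(b) *There is a sequence $r_k\in\{\rho_k,7\rho_k\}$ for which the exact iterates, from every starting point, have both of these points as cluster points.*

So Theorem 1(a) does not extend to any nonincreasing bound on $r_k$ that fails to be square summable. The order $3$ is minimal under our assumptions, since for $m=2$ a nonzero vector of $T$ would generate an optimal ray.

When the zero frequency selects one point of $S^\circ$, we can decide exactly whether the conclusion of [2, Theorem 1] holds.

**Theorem 3.** *Assume* (A1)–(A3) *and that $S(\delta_0)=\{x^*\}$ with $x^*\in S^\circ$. Then all sequences satisfying* (PE)*, for all choices of $r_k\to0$, converge if and only if $F_\theta(x^*)=0$ for every $\theta\in[0,\pi]$.*

The theorem of [2] has a continuous counterpart in [4]. It was extended in [9] to other penalties and to a class of convex programs with scalar constraints. For semidefinite programs, convergence of penalty paths is studied in [3, 11]. For a diagonal iteration with no other information on $r_k$, the usual Fejér argument (see [8]) requires $\sum r_k<\infty$. We know of no earlier divergence example for (PE), nor of a selection rule in terms of the frequencies of $r_k$.

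Several ideas used below come from elsewhere. A second order drift along a manifold of equilibria is familiar for random perturbations [13, 14]. Kang and Yang [12] study a second order drift of ADMM near the optimal set of a semidefinite program, and Chizat [7] describes a bias caused by the temperature increments in annealed Sinkhorn. The quadratic form behind $F_\theta$ is the curvature term of the semidefinite cone [15]. Our power spectrum is a localized version of Wiener's [16]. The passage to limit curves follows the method of asymptotic pseudotrajectories [5], and their analysis uses an argument of Dafermos and Slemrod [10].

We do not treat variable stepsizes or programs violating (A2) or (A3). Theorem 1(b) does not assert that $u^k$ converges when $S(\sigma)$ has more than one point.

## 2. Proof of Theorem 1: convergence and selection

### 2.1. The averaged dynamics

On complex $q\times(m-q)$ matrices we use the real scalar product $[G,G']=\operatorname{Re}\operatorname{tr}(\bar G'^{\mathrm T}ZG)$. It satisfies $[GE,G']=[G,G'E]$ for real symmetric $E$. For $e\in T$ we have

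$$\langle F_\theta(x),e\rangle=[G\,\mathcal A_2e,\,G],\qquad D(x+e)=D(x)-\mathcal A_2e.\tag{2}$$

**Lemma 1.** *Fix $\theta$, and let $(y,G,D)$ and $(y',G',D')$ correspond to $x,x'\in S^\circ$. Then*

$$\langle F_\theta(x)-F_\theta(x'),x-x'\rangle=[(G-G')(D+D'),G-G']+\operatorname{Re}\omega\,\|y-y'\|^2\ge0,\tag{3}$$

$$[GD,G]\le[\mathcal A_1d,G].\tag{4}$$

*Proof.* By (2), the left side of (3) equals $[(G+G')(D'-D),G-G']$. Now

$$(G+G')(D'-D)=(G-G')(D+D')-2(GD-G'D'),$$

and (1) gives

$$2[GD-G'D',G-G']=2[\mathcal A_1(y-y'),G-G']=-\operatorname{Re}\omega\,\|y-y'\|^2.$$

This proves (3), since $\operatorname{Re}\omega\ge0$. Likewise $[GD,G]=[\mathcal A_1d,G]-\frac12\operatorname{Re}\omega\,\|y\|^2$. □

The field $F_\sigma$ may blow up at the boundary of the face. The next result uses interior test points only.

**Proposition 1.** *Let $x:\mathbb R\to S(P)$ be continuous, and suppose that for all $p\in S^\circ$ and $a<b$,*

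$$\tfrac12\|x(b)-p\|^2-\tfrac12\|x(a)-p\|^2\le\int_a^b\langle F_\sigma(p),p-x(\tau)\rangle\,d\tau.\tag{5}$$

*Then $x(0)\in S(\sigma)$.*

*Proof.* We work in $x^0+T$ and write $F=F_\sigma$. We use three facts from [6, Corollary 2.1, Theorem 3.1, Proposition 3.6].

- The monotone map $F$ has a maximal monotone extension $\mathcal F$ with domain contained in $S(P)$.
- The inclusion $\dot x\in-\mathcal Fx$ generates a continuous semigroup $\Phi_\tau$ of nonexpansive maps on $S(P)$.
- A continuous curve is an orbit of $\Phi$ if and only if it satisfies (5) with $(p,F(p))$ replaced by every pair $(p,\xi)$ in the graph of $\mathcal F$.

*Step 1: $x$ is an orbit.* Fix $a<b$, such a pair $(p,\xi)$, and $p_0\in S^\circ$. Let $\hat x$ be the mean of $x$ over $[a,b]$. For small $t>0$ the point $p_t=(1-t-t^2)p+t\hat x+t^2p_0$ lies in $S^\circ$. By monotonicity,

$$\begin{aligned}t\langle F(p_t),p_t-\hat x\rangle&=-(1-t-t^2)\langle F(p_t),p_t-p\rangle-t^2\langle F(p_t),p_t-p_0\rangle\\&\le-(1-t-t^2)\langle\xi,p_t-p\rangle-t^2\langle F(p_0),p_t-p_0\rangle\\&=t\langle\xi,p-\hat x\rangle+O(t^2).\end{aligned}$$

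Applying (5) to $p_t$ and letting $t\to0$ gives the inequality for $(p,\xi)$. Consequently $x(0)$ belongs to $\Omega=\bigcap_{\tau\ge0}\Phi_\tau(S(P))$.

*Step 2: $\Phi$ rotates $\Omega$.* By compactness $\Phi_\tau(\Omega)=\Omega$. A nonexpansive map of a compact set onto itself is an isometry. In Euclidean space, a nonexpansive map that is isometric on a set is an affine isometry on its convex hull. Thus $\Phi_\tau$ maps $\operatorname{conv}\Omega$ onto itself, so $\Omega$ is convex and its barycenter $\bar x$ is fixed.

It follows that $\Phi_\tau v=\bar x+e^{-\tau J}(v-\bar x)$ on $\Omega$, with $J$ skew-symmetric on $L=\operatorname{span}(\Omega-\bar x)$. Differentiating the integral inequality and using maximality, we get $J(v-\bar x)\in\mathcal Fv$ for all $v\in\Omega$.

*Step 3: $J=0$.* Fix $p\in S^\circ$. For $v\in\operatorname{ri}\Omega$ put $v_t=v+t(p-v)\in S^\circ$, and let $t\to0^+$. For $e$ in a small ball of $T$, monotonicity gives

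$$\langle F(v_t),p+e-v_t\rangle\le\langle F(p+e),p+e-v_t\rangle,\qquad \langle F(v_t),p-v\rangle\ge\langle J(v-\bar x),p-v\rangle.$$

Hence $F(v_t)$ is bounded, and each of its cluster points $\xi$ lies in $\mathcal Fv$. Monotonicity between $v$ and $v\pm se\in\Omega$, with $s\to0$, shows that $\langle\xi,e\rangle=\langle J(v-\bar x),e\rangle$ for $e\in L$. Therefore

$$\langle F(v_t),e\rangle\to\langle J(v-\bar x),e\rangle\qquad(e\in L).\tag{6}$$

Write $G=G_\theta(v_t)$. By (2) and (4),

$$\langle F_\theta(v_t),v_t-p\rangle\ge[GD(p),G]-[\mathcal A_1d,G].$$

As $D(p)\succ0$, the function $\theta\mapsto G$ stays bounded in $L^2(\sigma)$.

Let $v'$ be another point of $\operatorname{ri}\Omega$, and put $G'=G_\theta(v'_t)$. By (6) and skew-symmetry, $\langle F(v_t)-F(v_t'),v_t-v_t'\rangle\to0$. Since $D(v_t)\succeq(1-t)D(v)$, identity (3) yields

$$\int[(G-G')D(v),G-G']\,d\sigma\to0.$$

For small $e\in L$ we have $v\pm e\in S(P)$. Hence $-D(v)\preceq\mathcal A_2e\preceq D(v)$, which implies $(\mathcal A_2e)^2\preceq\|D(v)\|D(v)$. So $(G-G')\mathcal A_2e\to0$ in $L^2(\sigma)$, and

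$$\langle F(v_t)-F(v'_t),e\rangle=\int[(G-G')\mathcal A_2e,\,G+G']\,d\sigma\to0.$$

With (6) this gives $\langle J(v-v'),e\rangle=0$, so $J=0$.

We conclude that $0\in\mathcal Fx(0)$, and monotonicity gives $x(0)\in S(\sigma)$. □

### 2.2. Proof of Theorem 1

We use the following case of [2, Theorem 3]. Let $\varphi_k$ and $\varphi_\infty$ be closed proper convex functions on a Euclidean space, with $S_\infty=\operatorname{Argmin}\varphi_\infty$ nonempty and bounded. Suppose that $\sup_{S_\infty}\varphi_k\to\min\varphi_\infty$, and that $\liminf\varphi_{k_j}(x_j)\ge\varphi_\infty(x)$ whenever $k_j\to\infty$ and $x_j\to x$. Then every sequence satisfying (PE) with $\varphi_k$ in place of $f(\cdot,r_k)$ approaches $S_\infty$.

These hypotheses hold for $\varphi_k=f(\cdot,r_k)$, with $\varphi_\infty$ equal to $c^{\mathrm T}x$ on the feasible set and to $+\infty$ elsewhere. Hence $\operatorname{dist}(u^k,S(P))\to0$, and $u^k$ is bounded.

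Introduce the slow time $\tau_k=\lambda\sum_{j\le k}r_j^2$. We compare $u^k$ with iterations whose position along the face is frozen. They are provided by the next lemma, whose proof we postpone.

**Lemma 2.** *For each $p\in S^\circ$ there are a constant $C_p$ and sequences $F^k\in T$ and $p^k\to p$, with $p^k-p\in T^\perp$, such that*

$$\frac{p^k-p^{k-1}}{\lambda}=-\nabla f(p^k,r_k)+F^k\tag{7}$$

*and the following hold.*

(i) *$\lambda\sum_{K<k\le N}\|F^k\|\le C_p(\tau_N-\tau_K)+o(1)$ as $K\to\infty$, uniformly in $N\ge K$.*

(ii) *Along a sequence of windows with power spectrum $\sigma$ and $\tau_N-\tau_K\to\ell$, we have $\lambda\sum_{K<k\le N}F^k\to\ell F_\sigma(p)$.*

Any $g\in\partial_{\varepsilon_k}f(u^k,r_k)$ satisfies $\langle g-\nabla f(p^k,r_k),u^k-p^k\rangle\ge-\varepsilon_k$. Subtracting (7) from (PE) and multiplying by $u^k-p^k$, we get

$$\tfrac12\|u^k-p^k\|^2-\tfrac12\|u^{k-1}-p^{k-1}\|^2\le\lambda\langle F^k,p-u^k\rangle+\lambda\varepsilon_k+\lambda\|\nu^k\|\|u^k-p^k\|.$$

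Summation gives, as $K\to\infty$ and uniformly in $N\ge K$,

$$\tfrac12\|u^N-p\|^2-\tfrac12\|u^K-p\|^2\le\lambda\sum_{K<k\le N}\langle F^k,p-u^k\rangle+o(1).\tag{8}$$

If $\sum r_k^2<\infty$, then (8) and Lemma 2(i) show that $\|u^k-p\|$ converges for every $p\in S^\circ$. By density this holds for every $p\in S(P)$. Taking for $p$ a cluster point of $u^k$ proves (a).

From now on $\sum r_k^2=\infty$. Set $u(\tau)=u^k$ for $\tau\in(\tau_{k-1},\tau_k]$. The following two claims do not require $r_k$ to have a power spectrum.

**Claim 1.** *Every sequence $k_j\to\infty$ has a subsequence along which $u(\tau_{k_j}+\cdot)$ converges locally uniformly to a continuous curve $x:\mathbb R\to S(P)$.*

Given $\eta>0$, choose a finite $\eta$-net of $S(P)$ inside $S^\circ$. For large $K$, some point $p$ of the net satisfies $\|u^K-p\|\le2\eta$. By (8) and Lemma 2(i),

$$\|u^N-p\|^2\le4\eta^2+C_\eta(\tau_N-\tau_K)+o(1).$$

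Thus $\|u^N-u^K\|\le5\eta$ when $K$ is large and $\tau_N-\tau_K$ is small. Since $\tau_k-\tau_{k-1}\to0$, the shifted functions are asymptotically equicontinuous, and the Arzelà–Ascoli argument applies.

We call such an $x$ a *limit curve*. Every cluster point of $u^k$ is the value at $0$ of a limit curve.

**Claim 2.** *Let $x$ be a limit curve and $a<b$. There is a probability measure $\sigma'$ on $[0,\pi]$, with $\int\cos(j\theta)\,d\sigma'\ge0$ for all $j$, such that for all $p\in S^\circ$*

$$\frac{\|x(b)-p\|^2-\|x(a)-p\|^2}{2(b-a)}\le\langle F_{\sigma'}(p),p-x(a)\rangle+C_p\max_{[a,b]}\|x-x(a)\|.\tag{9}$$

*If $r_k$ has power spectrum $\sigma$, then $\sigma'=\sigma$.*

The intervals $\tau_{k_j}+[a,b]$ determine a sequence of windows with $\tau_N-\tau_K\to b-a$. Along a subsequence, all its normalized correlations converge. The limits are nonnegative. They form a positive definite sequence, because $\sum_k(\sum_j\alpha_jr_{k-j})^2\ge0$ and shifting a window by a fixed amount changes each sum by $o(1)$. Herglotz's theorem provides $\sigma'$.

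Now write $p-u^k=(p-x(a))+(x(a)-u^k)$ in (8). Applying Lemma 2(ii) to the first part and Lemma 2(i) to the second gives (9).

If $r_k$ has power spectrum $\sigma$, summing (9) over finer and finer partitions of $[a,b]$ yields (5). By Proposition 1 every cluster point of $u^k$ lies in $S(\sigma)$, which proves (b). □

It remains to construct the frozen iterations.

*Proof of Lemma 2.* Put $p^0=p$, and let $p^k$ minimize $f(\cdot,r_k)+\frac1{2\lambda}\|\cdot-p^{k-1}\|^2$ over $p+T^\perp$. Then (7) holds with $F^k=P_T\nabla f(p^k,r_k)$. The only optimal solution in $p+T^\perp$ is $p$. So the result quoted from [2], applied on this space, gives $h^k:=p^k-p\to0$. Below, $D$ and $H$ are evaluated at $p$.

*Step 1: expansion of the gradient.* For small $h$, the matrix

$$M=\mathcal A(p+h)-B=\operatorname{diag}(0,-D)+\mathcal Ah$$

has $q$ eigenvalues near $0$, and its other eigenvalues are below some fixed $-\delta<0$. The invariant subspace of the first group depends smoothly on $h$. It is spanned by the columns of $U=\binom{I}{X^{\mathrm T}}$, with $X=O(\|h\|)$. The two block rows of the relation $MU=UM'$ give

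$$M'=\mathcal A_0h+O(\|h\|^2),\qquad X=(\mathcal A_1h)D^{-1}+O(\|h\|^2).\tag{10}$$

Let $Q=(I+XX^{\mathrm T})^{-1/2}$. Then $UQ$ has orthonormal columns, and $M$ acts on them by the symmetric matrix $Q^{-1}M'Q$. Put $\Lambda=Q\exp(Q^{-1}M'Q/r)Q$. We have $\exp(M/r)=U\Lambda U^{\mathrm T}+O(e^{-\delta/r})$, and therefore

$$\nabla f(p+h,r)=\mathcal A_0^*(\Lambda-Z)+2\mathcal A_1^*(\Lambda X)+\mathcal A_2^*(X^{\mathrm T}\Lambda X)+O(e^{-\delta/r}),\tag{11}$$

$$\mathcal A_0h=r\ln(Q^{-1}\Lambda Q^{-1})+O(\|h\|^2).\tag{12}$$

The constants do not depend on $r$, so no relation between $r$ and $\|h\|$ is needed. We write $X_k,\Lambda_k$ for the values at $(h^k,r_k)$, and put $y^k=P_Yh^k$.

*Step 2: the component in $V$.* By (7), $P_V\nabla f(p^k,r_k)\to0$. By (A3), $\mathcal A_0^*$ is injective with range $V$. Hence (11) gives $\|\Lambda_k-Z\|=o(1+\|\Lambda_k\|)$, that is, $\Lambda_k\to Z$. Then (12) yields $P_Vh^k=r_kd+o(r_k)+O(\|h^k\|^2)$. In particular $\|h^k\|=O(r_k+\|y^k\|)$, and by (10)

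$$X_k=\mathcal A_1(r_kd+y^k)D^{-1}+o(r_k+\|y^k\|).\tag{13}$$

*Step 3: the component in $Y$.* Projecting (7) on $Y$ and using (11) and (13), we obtain

$$(I+\lambda H_Y)y^k=y^{k-1}-\lambda r_kHd+o(r_k+\|y^k\|).$$

Choose $\|(I+\lambda H_Y)^{-1}\|<\beta<1$, and let $R_k=\sum_{j\ge0}\beta^jr_{k-j}$, with $r_l=0$ for $l\le0$. Then $R_k\to0$. For large $k$ we have $\|y^k\|\le\beta\|y^{k-1}\|+Cr_k$, so $\|y^k\|=O(R_k)$. Solving the recursion and using $\beta^jR_{k-j}\le R_k$, we find

$$y^k=-\lambda\sum_{j\ge0}r_{k-j}(I+\lambda H_Y)^{-j-1}Hd+o(R_k).$$

Substitution in (13) gives

$$X_k=\sum_{j\ge0}r_{k-j}\Gamma_j+o(R_k),\tag{14}$$

with real matrices $\Gamma_j=O(\beta^j)$. Since

$$\lambda\sum_{j\ge0}e^{-ij\theta}(I+\lambda H_Y)^{-j-1}=(\omega+H_Y)^{-1},$$

they satisfy $\sum_je^{-ij\theta}\Gamma_j=G_\theta(p)$.

*Step 4: the component in $T$.* The first two terms of (11) are orthogonal to $T$. With (14) this gives

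$$F^k=P_T\mathcal A_2^*\Big(\sum_{j,l\ge0}r_{k-j}r_{k-l}\,\Gamma_j^{\mathrm T}Z\Gamma_l\Big)+o(R_k^2).\tag{15}$$

From $R_k=\beta R_{k-1}+r_k$ we get $R_k^2\le\beta R_{k-1}^2+r_k^2/(1-\beta)$, whence

$$\sum_{K<k\le N}R_k^2\le C\big(\tau_N-\tau_K+R_K^2\big).$$

This proves (i). It also shows that the remainders in (15) sum to $o(1)$ along any sequence of windows.

In the situation of (ii), for fixed $j$ and $l$,

$$\lambda\sum_{K<k\le N}r_{k-j}r_{k-l}\to\ell\int\cos((j-l)\theta)\,d\sigma.$$

These sums are $O(1+j+l)$ uniformly along the windows, so we may pass to the limit term by term in (15). Finally,

$$\sum_{j,l}\cos((j-l)\theta)\,\Gamma_j^{\mathrm T}Z\Gamma_l=\operatorname{Re}\big(\overline{G_\theta(p)}^{\mathrm T}ZG_\theta(p)\big),$$

which gives (ii). □

## 3. Proof of Theorem 2: divergence

We first compute some power spectra, and then show how to combine two of them.

**Lemma 3.** *Let $\rho_k\to0$ be positive and nonincreasing with $\sum\rho_k^2=\infty$. Let $0\le\alpha<1$ and $\theta\in(0,\pi]$. Then $r_k=(1+\alpha\cos k\theta)\rho_k$ has power spectrum $(1-s)\delta_0+s\delta_\theta$, where $s=\alpha^2/(2+\alpha^2)$ if $\theta<\pi$, and $s=\alpha^2/(1+\alpha^2)$ if $\theta=\pi$.*

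*Proof.* We have $\sum_{k>K}\rho_k|\rho_{k-j}-\rho_k|\le j\rho_{K-j}^2\to0$. So $\rho_{k-j}$ may be replaced by $\rho_k$ in the correlations.

As a function of $k$, the product $(1+\alpha\cos k\theta)(1+\alpha\cos(k-j)\theta)$ is a constant plus a sequence with bounded partial sums. The constant is $1+\frac12\alpha^2\cos j\theta$ if $\theta<\pi$, and $1+\alpha^2\cos j\theta$ if $\theta=\pi$. By Abel summation, the remaining part contributes $O(\rho_K^2)$ to a window. □

**Lemma 4.** *Assume* (A1)–(A3)*, and let $r'_k,r''_k\to0$ have power spectra $\sigma',\sigma''$. There is a sequence $r_k\in\{r'_k,r''_k\}$ for which every exact sequence $u^k$ has a cluster point in $S(\sigma')$ and a cluster point in $S(\sigma'')$.*

*Proof.* Suppose that $r_k$ has been defined for $k\le k_{j-1}$. If $j$ is odd, continue it with $r'_k$. Changing finitely many terms does not affect a power spectrum, so Theorem 1(b) gives $\operatorname{dist}(u^k,S(\sigma'))\to0$ for every $u^0$.

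The maps $u^0\mapsto u^k$ are nonexpansive, so this convergence is uniform on $\{\|u^0\|\le j\}$. Stop at an index $k_j>k_{j-1}$ where the distance is at most $1/j$ on that ball. If $j$ is even, do the same with $r''_k$ and $\sigma''$. □

We turn to (E). Feasibility forces $w\le0$, and $w=0$ forces $y=0$. Hence $S(P)=\{(0,0,z):|z|\le1\}$. Assumptions (A1)–(A3) hold with $q=1$, $Z=2$ and $D=\operatorname{diag}(1-z,1+z)$. The spaces $V,Y,T$ are the three coordinate axes, and $d=(\ln2,0,0)$.

For $G=(G_1,G_2)$, system (1) reads

$$(1-z)G_1=5\ln2+y,\qquad(1+z)G_2=\ln2,\qquad\omega y+4G_1=0.$$

Moreover $F_\theta=2(|G_1|^2-|G_2|^2)$. For $\lambda=1$ and $\theta\ne0$ we have $4/\omega=2-2i\cot(\theta/2)$, so

$$F_\theta(z)=2(\ln2)^2\left[\frac{25}{(3-z)^2+4\cot^2(\theta/2)}-\frac1{(1+z)^2}\right].\tag{16}$$

At $\theta=0$ the first fraction is replaced by $0$.

By Lemma 3, $r_k=\rho_k$ has power spectrum $\delta_0$. Since $F_0<0$ on $(-1,1)$, we get $S(\delta_0)=\{(0,0,1)\}$.

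The sequence $r_k=(4+3(-1)^k)\rho_k$ has power spectrum $\sigma=\frac{16}{25}\delta_0+\frac9{25}\delta_\pi$, and

$$F_\sigma(z)=2(\ln2)^2\left[\frac9{(3-z)^2}-\frac1{(1+z)^2}\right].$$

This function is strictly increasing and vanishes at $0$, so $S(\sigma)=\{(0,0,0)\}$. Part (a) now follows from Theorem 1(b), and part (b) from Lemma 4. □

## 4. Proof of Theorem 3: convergence for every penalty sequence

*Necessity.* Since $x^*\in S^\circ\cap S(\delta_0)$, we have $F_0(x^*)=0$. Suppose that $F_\theta(x^*)\ne0$ for some $\theta>0$. Lemma 3 provides a sequence with power spectrum $\sigma=(1-s)\delta_0+s\delta_\theta$ and $s>0$. Then $F_\sigma(x^*)\neq0$, so $S(\sigma)$ and $S(\delta_0)$ are disjoint. Lemma 4 yields divergent iterates.

*Sufficiency.* Assume that $F_\theta(x^*)=0$ for all $\theta$. By Theorem 1(a) we may suppose that $\sum r_k^2=\infty$. It is enough to show that every limit curve satisfies $x(0)=x^*$. Suppose instead that $\|x(0)-x^*\|>\epsilon>0$, and consider the compact set

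$$\mathcal K=\{\tfrac12(v+x^*):\ v\in S(P),\ \|v-x^*\|\ge\epsilon\}\subset S^\circ\setminus\{x^*\}.$$

**Claim 3.** *There is $\eta>0$ such that $\langle F_{\sigma'}(p),p-x^*\rangle\ge\eta$ for all $p\in\mathcal K$ and all probability measures $\sigma'$ with nonnegative cosine moments.*

The continuous function $(\theta,p)\mapsto\langle F_\theta(p),p-x^*\rangle$ is nonnegative by (3). It is positive at $\theta=0$. Otherwise (3) would give $G_0(p)=G_0(x^*)$, hence $F_0(p)=0$ and $p\in S(\delta_0)$. By compactness, the function has a positive lower bound on $[0,\theta_0]\times\mathcal K$ for some $\theta_0\in(0,\pi)$.

The function $(1-|\theta|/\theta_0)_+$ on $[-\pi,\pi]$ has an absolutely convergent cosine series with nonnegative coefficients and constant term $\theta_0/2\pi$. Integrating it against $\sigma'$ gives $\sigma'([0,\theta_0])\ge\theta_0/2\pi$, and the claim follows.

Let $\psi(\tau)=\|x(\tau)-x^*\|$ and $\Delta=\operatorname{diam}S(P)$. If $\psi(a)\ge\epsilon$, take $p=\frac12(x(a)+x^*)\in\mathcal K$. By (9) and Claim 3, for $b>a$ close to $a$,

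$$\|x(b)-p\|^2\le\|x(a)-p\|^2-\eta(b-a).$$

Since $2\|x(a)-p\|\le\Delta$, we deduce

$$\psi(b)\le\|x(b)-p\|+\|p-x^*\|\le\psi(a)-\eta(b-a)/\Delta.$$

Thus the upper right derivative of the continuous function $\psi$ is at most $-\eta/\Delta$ wherever $\psi\ge\epsilon$. As $\psi(0)>\epsilon$, this forces $\psi(\tau)\to\infty$ when $\tau\to-\infty$, which contradicts $\psi\le\Delta$. □

Both alternatives of Theorem 3 occur. If the variable $y$ is deleted from (E), then $Y=\{0\}$, and $F_\theta$ does not depend on $\theta$. Its only zero is $z=-2/3$, so the iterates converge for every $r_k\to0$.

If instead the matrix in (E) is bordered by a fourth row and column $(w,0,0,z-1)$, then (16) gains the term $2(\ln2)^2/(1-z)^2$. The only zero of $F_0$ is then $z=0$, while $F_\pi(0)>0$. So some penalty sequence makes the iterates diverge.

## References

1. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L. (1997): Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128
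2. Alvarez, F., Cominetti, R. (2002): Primal and dual convergence of a proximal point exponential penalty method for linear programming. Math. Program. **93**, 87–96
3. Auslender, A., Ramírez, H. (2006): Penalty and barrier methods for convex semidefinite programming. Math. Methods Oper. Res. **63**, 195–219
4. Baillon, J.B., Cominetti, R. (2001): A convergence result for non-autonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming. J. Funct. Anal. **187**, 263–273
5. Benaïm, M. (1999): Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, pp. 1–68. Springer, Berlin
6. Brezis, H. (1973): Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam
7. Chizat, L. (2024): Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620
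8. Cominetti, R. (1997): Coupling the proximal point algorithm with approximation methods. J. Optim. Theory Appl. **95**, 581–600
9. Cominetti, R., Courdurier, M. (2002): Coupling general penalty schemes for convex programming with the steepest descent and the proximal point algorithm. SIAM J. Optim. **13**, 745–765
10. Dafermos, C.M., Slemrod, M. (1973): Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97–106
11. Ferreira, O.P., Oliveira, P.R., Silva, R.C.M. (2009): On the convergence of the entropy-exponential penalty trajectories and generalized proximal point methods in semidefinite optimization. J. Global Optim. **45**, 211–227
12. Kang, S., Yang, H. (2026): Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103
13. Katzenberger, G.S. (1991): Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. **19**, 1587–1628
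14. Li, Z., Wang, T., Arora, S. (2022): What happens after SGD reaches zero loss? A mathematical framework. International Conference on Learning Representations
15. Shapiro, A. (1997): First and second order analysis of nonlinear semidefinite programs. Math. Program. **77**, 301–320
16. Wiener, N. (1930): Generalized harmonic analysis. Acta Math. **55**, 117–258
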